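# Three test gates are optimal for scalable influence sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence sampling determines the influence of an $n$-qubit process within a factor of $2$ using two single-qubit test gates, and within $3/2$ using three. We ask what further test gates can achieve. If every gate is applied to all qubits alike, the factor stays at $3/2$ even with infinitely many gates. Our main result is that the barrier persists when the gates vary from qubit to qubit. For every fixed number $m\ge3$ of layers of single-qubit test gates, the best factor tends to $3/2$ as $n\to\infty$, even with unlimited shots and arbitrary post-processing. With sample complexity independent of $n$, any fixed factor between $1$ and $3/2$ takes $\Theta(\log n)$ layers. We also show that $\mathcal O(\epsilon^{-1.57}\log n)$ fixed Pauli layers give relative error $\epsilon$. This is impossible if the post-processing only counts the flipped qubits, and no post-processing lowers the exponent below $1.36$.

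## 1 Introduction

The influence of a quantum process on a set of qubits is the infidelity between the reduced process on that set and the identity. It underlies algorithms for testing and learning quantum juntas [1–3]. Zhan et al. [4], building on Bao and Yao [2], showed how to bound it with little hardware. One prepares a random bit string, applies the same test gate to every qubit, runs the process, undoes the gate and records which bits flipped. Two test gates determine the influence within a factor of $2$, and three within $3/2$, for every number of qubits. How does the sequence $2,\,3/2,\dots$ continue?

Related factors occur in gate verification. Hofmann's bound from two complementary bases has factor $2$ [5], and Mayer's bound from the 0-fidelity has factor $3/2$ [6]. Sharp coefficients are known for many sets of probe states [7–9]. These results concern the probability that a probe survives. They do not settle our question, because the pattern of flips carries more information than that probability.

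Two known facts suggest that the factor should tend to $1$. First, random settings estimate the process fidelity without bias [10]. Flammia and O'Donnell [11] do this from the pattern of flips, drawing a fresh Pauli basis for each qubit in each shot. Second, the logarithmic number of Pauli settings in overlapping tomography [12] drops to a constant once general single-qubit measurements are allowed [13].

We show that the sequence instead stops at $3/2$. No number of test layers that is independent of $n$ guarantees a smaller factor for all $n$. We then determine how the number of layers must grow with $n$ to do better. Since the influence on all qubits is the process infidelity, the results also apply to certifying a quantum memory.

## 2 Influence sampling with general test gates

### 2.1 Preliminary

Write an $n$-qubit process in the Pauli basis as $\Phi(\rho)=\sum_{\mathbf x,\mathbf y}\chi^\Phi_{\mathbf{xy}}\sigma_{\mathbf x}\rho\sigma_{\mathbf y}$, with $\mathbf x,\mathbf y\in\{0,1,2,3\}^n$. Its influence on $S\subseteq[n]$ is [2]

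$$
\mathrm{Inf}_S[\Phi]=\sum_{\mathbf x:\ \mathbf x_S\neq\mathbf 0}\chi^\Phi_{\mathbf{xx}}. \tag{1}
$$

We write $\mathcal I$ for the identity process. All gates and measurements are ideal.

### 2.2 Test layers and their approximation factor

A *test layer* is a pair of product unitaries $U=\bigotimes_iU_i$ and $U'=\bigotimes_iU'_i$. Its *statistics* are the probabilities

$$
p(\mathbf b\,|\,\mathbf a)=\langle\mathbf b|U'^\dagger\,\Phi\big(U|\mathbf a\rangle\langle\mathbf a|U^\dagger\big)\,U'|\mathbf b\rangle,\qquad \mathbf a,\mathbf b\in\{0,1\}^n. \tag{2}
$$

The *input axis* $u_i$ and the *readout axis* $v_i$ of qubit $i$ are the Bloch vectors of $U_i|0\rangle$ and $U_i'|0\rangle$.

A layer is *uniform* if $U_i$ and $U_i'$ do not depend on $i$. It is a *Pauli layer* if $U_i=U_i'\in\{I,H,R_x(\pi/2)\}$ for each $i$. The protocol of [4] uses the three uniform Pauli layers and keeps only the flipped set $\mathcal T=\{i:a_i\ne b_i\}$.

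For a family $\Lambda$ of layers, let $R(\Lambda)$ be the least $R\ge1$ such that

$$
\mathrm{Inf}_S[\Phi]\le R\,\mathrm{Inf}_S[\Psi] \tag{3}
$$

for all $S$ and all processes $\Phi,\Psi$ with the same statistics on $\Lambda$. If there is no such $R$, set $R(\Lambda)=\infty$. This is the best ratio between upper and lower influence bounds that any post-processing of exact statistics can guarantee.

Let $R(n,m)$ be the infimum of $R(\Lambda)$ over families of $m$ layers on $n$ qubits. The bounds of [4] give $R(n,2)\le2$ and $R(n,3)\le3/2$.

## 3 The 3/2 barrier

### 3.1 Identical gates on all qubits

Global rotations give access to only a subspace of observables [14]. On two qubits they miss the antisymmetric correlators $A_c=\sum_{a,b}\varepsilon_{abc}\,\sigma_a\otimes\sigma_b$. The map $Q(\rho)=\frac14\sum_cA_c\mathrm{Tr}(A_c\rho)$ therefore contributes nothing to the statistics of any uniform layer.

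Put $B_c=\sigma_c\otimes I-I\otimes\sigma_c$ and $C=\sum_c\sigma_c\otimes\sigma_c$. In appendix B we prove that

$$
8Q(\rho)=3\rho-C\rho-\rho C+\sum_{c=1}^3A_c\rho A_c-\Big(C\rho C+\sum_{c=1}^3B_c\rho B_c\Big). \tag{4}
$$

This identity compares two kinds of noise. One has the jump operators $A_c$, of total squared Pauli coefficient $6$. The other has the jump operators $C$ and $B_c$, of total $9$. Uniform layers cannot tell them apart, so for $n\ge2$

$$
R(\Lambda)\ge\tfrac32\qquad\text{for every family }\Lambda\text{ of uniform layers.} \tag{5}
$$

### 3.2 A fixed number of arbitrary layers

Our main result allows different gates on different qubits, and different bases for preparation and readout:

$$
\lim_{n\to\infty}R(n,m)=\tfrac32\qquad\text{for every fixed }m\ge3. \tag{6}
$$

No example on a fixed number of qubits can prove equation (6). As in [13], $9^k$ generic layers determine all diagonal Pauli transfer coefficients of weight at most $k$. They therefore give the exact influence on every set of at most $k$ qubits, however large $n$ is. The obstruction is that one estimator must be accurate on errors of low and high weight at once.

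The proof, in appendix C, has three steps.

1. Duality turns a factor below $3/2$ into a bounded linear estimator. Ramsey's theorem gives a limiting estimator that sees the order of the errors but not their positions.
2. An error with other errors on both sides of it is seen only through $m$ fixed pairs of axes. Suitable background noise hides all of its components except at most one.
3. Boundedness extends this to the outermost errors. The estimator must then vanish on $Q$, which contradicts equation (4).

## 4 Going below 3/2

Fix $1<R<3/2$. Appendix B shows that estimating influences within a factor $R$, using $m$ fixed layers and $M$ shots, requires

$$
M=\Omega_R\big(n^{1/(2m)}\big). \tag{7}
$$

This holds even when the influence is promised to exceed a small constant depending on $R$. Thus a sample complexity independent of $n$ forces $m=\Omega(\log n)$.

That many layers also suffice. For $0<\epsilon\le1/2$, appendix D gives a fixed family of

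$$
m=\mathcal O\big(\epsilon^{-\log_{24}144}\log(1/\epsilon)\log n\big),\qquad \log_{24}144\approx1.564, \tag{8}
$$

Pauli layers and a raw sampler $X^S$ such that, for all $\Phi$ and $S$,

$$
\big|\mathbb EX^S-\mathrm{Inf}_S[\Phi]\big|\le\epsilon\,\mathrm{Inf}_S[\Phi],\qquad \mathbb E\big(X^S\big)^2=\mathcal O\big(\mathrm{Inf}_S[\Phi]\big). \tag{9}
$$

By Chebyshev's inequality, $\mathcal O(1/(\epsilon^2\delta))$ shots estimate a given influence of size at least $\delta$ to relative error $2\epsilon$, with probability $2/3$.

The construction uses two batches of layers. The first averages the Flammia–O'Donnell estimator $1-(-1/2)^{|\mathcal T\cap S|}$. Its bias on each Pauli error is known from the list of layers. The second batch cancels this bias on errors of low weight, using the positions of the flips.

The positions are needed. For Pauli layers and large $n$, appendix E shows that a sampler which only counts the flips needs $\Omega(\epsilon^{-2}\log n/\log(1/\epsilon))$ layers. It also shows that every post-processing needs $\epsilon^{-\log_59+o(1)}$ Pauli layers, where $\log_59\approx1.365$.

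## 5 Conclusions

The three test gates of [4] attain the best factor available to any protocol whose number of test layers is independent of the system size. At sample complexity independent of $n$, every smaller fixed factor above $1$ costs $\Theta(\log n)$ layers.

Our lower bounds concern a fixed family of layers that must work for every process, with one use of the process per shot. They do not restrict guarantees that hold only with high probability over freshly drawn layers [10, 11], or protocols with entangled probes [1].

Two quantitative questions remain open. The proof of equation (6) gives no useful rate of convergence for unlimited shots. For Pauli layers, we locate the optimal exponent of $1/\epsilon$ only between $1.365$ and $1.564$.

## A Theoretical preliminaries

**Norms.** All maps below preserve Hermiticity. For a map $\Delta$, let $\|\Delta\|=\|\chi^\Delta\|_1$. This norm is multiplicative under tensor products and equals $1$ on processes. Let $h^\Delta$ be $\chi^\Delta$ with the row and column indexed by $\mathbf 0$ set to zero. By pinching, $|\chi^\Delta_{\mathbf{00}}|+\|h^\Delta\|_1\le\|\Delta\|$.

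**Invisible maps.** A map is *trace-annihilating* if all its outputs have trace zero. It is *invisible* to $\Lambda$ if, in addition, expression (2) vanishes for it on every layer of $\Lambda$. The next lemma uses the standard square-root completion of a set of Kraus operators, as in [9].

**Lemma 1.** *Let $\Delta$ be trace-annihilating, and let $h_\pm$ be the positive and negative parts of $h^\Delta$. For small $\tau>0$ there are processes $\Phi_\tau$ and $\Psi_\tau=\Phi_\tau+\tau\Delta$ with*

$$
\mathrm{Inf}_{[n]}[\Phi_\tau]=\tau\,\mathrm{Tr}\,h_-+\mathcal O(\tau^2),\qquad \mathrm{Inf}_{[n]}[\Psi_\tau]=\tau\,\mathrm{Tr}\,h_++\mathcal O(\tau^2).
$$

*Consequently, if $\Delta$ is invisible to $\Lambda$ and $R(\Lambda)\le R<\infty$, then*

$$
|\chi^\Delta_{\mathbf{00}}|\le\frac{R-1}{R+1}\,\|h^\Delta\|_1. \tag{10}
$$

*Proof.* Write $\chi^\Delta=c|\mathbf 0\rangle\langle\mathbf 0|+|\mathbf 0\rangle\langle\xi|+|\xi\rangle\langle\mathbf 0|+h_+-h_-$ with $\langle\mathbf 0|\xi\rangle=0$. Let $\Gamma$ be the completely positive map with

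$$
\chi^\Gamma=\tfrac12|\mathbf 0\rangle\langle\mathbf 0|+\tau h_-+4\tau^2|\xi\rangle\langle\xi|.
$$

With $|\zeta\rangle=\frac12|\mathbf 0\rangle+2\tau|\xi\rangle$, we have for small $\tau$

$$
\chi^\Gamma+\tau\chi^\Delta=\big(\tfrac14+\tau c\big)|\mathbf 0\rangle\langle\mathbf 0|+|\zeta\rangle\langle\zeta|+\tau h_+\succeq0.
$$

Put $K=(I-\Gamma^\dagger(I))^{1/2}=I/\sqrt2+\mathcal O(\tau)$ and $\Phi_\tau(\rho)=\Gamma(\rho)+K\rho K$. Then $\Phi_\tau$ and $\Psi_\tau$ are completely positive and trace-preserving. The term $K\rho K$ adds $\mathcal O(\tau^2)$ to the influence, which proves the first claim.

If $\Delta$ is invisible, the two processes have the same statistics. Letting $\tau\to0$ in equation (3) gives $\mathrm{Tr}\,h_\pm\le R\,\mathrm{Tr}\,h_\mp$. Since $\mathrm{Tr}\,\chi^\Delta=0$, we have $c=\mathrm{Tr}\,h_--\mathrm{Tr}\,h_+$, and equation (10) follows. ∎

**Letters.** For $a,b\in\{1,2,3\}$, let $e_{ab}(\rho)=\frac12\sigma_a\mathrm{Tr}(\sigma_b\rho)$. Its process matrix has entries $\frac18\mathrm{Tr}(\sigma_x\sigma_a\sigma_y\sigma_b)$, so

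$$
\chi^{e_{ab}}_{xy}=\tfrac14(\delta_{xa}\delta_{yb}+\delta_{xb}\delta_{ya}-\delta_{xy}\delta_{ab})\qquad\text{for }x,y\in\{1,2,3\}. \tag{11}
$$

Let $E$ be the real span of these nine maps, and call its elements *letters*. Put $\widehat E=\mathbb R\mathcal I\oplus E$. The completely depolarizing process is $\mathcal D=\mathcal I-\sum_ae_{aa}$, with $\chi^{\mathcal D}=I/4$.

We also regard a letter as a linear form on real $3\times3$ matrices, through $e_{ab}(Y)=Y_{ab}$. An element of $E^{\otimes k}$ is then a multilinear form. On a qubit with axes $u,v$, expression (2) for a letter $\mu$ equals $\pm\frac12\mu(vu^{\mathsf T})$, where the sign records whether the bit flipped. Hence $\Delta\in E^{\otimes k}$ has statistics

$$
\pm2^{-k}\,\Delta\big(v_1u_1^{\mathsf T},\dots,v_ku_k^{\mathsf T}\big). \tag{12}
$$

If this vanishes on every layer, then $\Delta$ tensored with any map on the other qubits is invisible.

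## B The two-qubit obstruction

The map $Q$ sends $\sigma_a\otimes\sigma_b$ to $\sigma_a\otimes\sigma_b-\sigma_b\otimes\sigma_a$ and annihilates Pauli operators of weight at most one. Therefore

$$
Q=\sum_{a\ne b}(e_{aa}\otimes e_{bb}-e_{ab}\otimes e_{ba}),\qquad Q\big(vu^{\mathsf T},v'u'^{\mathsf T}\big)=(u\times u')\cdot(v\times v'). \tag{13}
$$

**Lemma 2.** *Equation (4) holds. For $\Delta=Q$ we have $\chi^Q_{\mathbf{00}}=3/8$, $\mathrm{Tr}\,h_+=6/8$ and $\mathrm{Tr}\,h_-=9/8$.*

*Proof.* Let $|s\rangle$ be the singlet, let $|t_c\rangle=(\sigma_c\otimes I)|s\rangle$, and put $L_c=|t_c\rangle\langle s|$. The Hermitian operators $A_c$ and $B_c$ anticommute with the swap $F=(I+C)/2$, so they are determined by their action on $|s\rangle$. This gives $A_c=-2i(L_c-L_c^\dagger)$ and $B_c=2(L_c+L_c^\dagger)$. Hence

$$
Q(\rho)=\sum_c\big[L_c\mathrm{Tr}(L_c^\dagger\rho)+L_c^\dagger\mathrm{Tr}(L_c\rho)\big]-\sum_c\big[L_c\rho L_c+L_c^\dagger\rho L_c^\dagger\big].
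$$

The first sum is the singlet–triplet off-diagonal part of $\rho$, namely $\frac12(\rho-F\rho F)$. The second equals $\frac18\sum_c(B_c\rho B_c-A_c\rho A_c)$. This proves equation (4).

The seven operators $A_c,B_c,C$ are traceless and mutually orthogonal. Their squared Pauli coefficients sum to $2$, $2$ and $3$ respectively, which gives the stated traces. ∎

**Theorem 3.** *Let $n\ge2$.*

*(i) If two qubits have parallel readout axes in every layer of $\Lambda$, then $R(\Lambda)\ge3/2$. This applies to every family of uniform layers, and to every family of fewer than $\log_3n$ Pauli layers.*

*(ii) For $1<R<3/2$ there are two-qubit processes with $\mathrm{Inf}_{\{1,2\}}[\Phi]>R\,\mathrm{Inf}_{\{1,2\}}[\Psi]>0$ and the following property. Given any $m$ layers, there is a pair of qubits on which distinguishing $\Phi\otimes\mathcal I$ from $\Psi\otimes\mathcal I$ with probability $2/3$ takes $\Omega_R(n^{1/(2m)})$ shots.*

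*Proof.* (i) By equations (12) and (13), $Q$ is invisible on that pair. Lemmas 1 and 2 give the ratio $9/6$. For Pauli layers with $3^m<n$, two qubits receive the same sequence of gates.

(ii) Take the processes of lemma 1 for $\Delta=Q$, with $\tau$ small in terms of $R$. Divide the sphere into $\lceil n^{1/m}\rceil-1$ cells of diameter $\mathcal O(n^{-1/(2m)})$. By the pigeonhole principle, two qubits have their readout axes in the same cell in every layer.

Place the processes on this pair. For every layer and every input string, equations (12) and (13) bound the total variation distance between the outcomes by $\frac\tau2|v\times v'|=\mathcal O(n^{-1/(2m)})$. The distance after $M$ shots is at most $M$ times as large, even if the input and the layer within the family are chosen adaptively. ∎

An estimate lying between the influence and $R$ times the influence distinguishes these two processes. This proves equation (7).

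## C Optimality for a fixed number of test layers

**Theorem 4.** *For every fixed $m\ge3$, $\lim_{n\to\infty}R(n,m)=3/2$.*

The upper bound is from [4]. For the lower bound, suppose that there are $R<3/2$ and, for infinitely many $n$, families $\Lambda_n$ of $m$ layers with $R(\Lambda_n)\le R$. Put $\kappa=(R-1)/(R+1)<1/5$.

On the invisible subspace of $\widehat E^{\otimes n}$, equation (10) bounds the functional $\Delta\mapsto\chi^\Delta_{\mathbf{00}}$ by the seminorm $\kappa\|h^\Delta\|_1$. Extend it by the Hahn–Banach theorem and subtract the extension from $\chi^\Delta_{\mathbf{00}}$. This gives a linear functional $f_n$ on $\widehat E^{\otimes n}$ that vanishes on invisible maps and satisfies

$$
|f_n(\Delta)-\chi^\Delta_{\mathbf{00}}|\le\kappa\|h^\Delta\|_1,\qquad\text{and hence}\qquad |f_n(\Delta)|\le\|\Delta\|. \tag{14}
$$

**Notation.** In this appendix, juxtaposition and powers of maps denote *tensor products*. A *padding* of a tensor is obtained by inserting any number of factors from $\widehat E$ at any positions, including between its own factors. Given a functional $f$, a tensor is *null* if $f$ vanishes on it and on all its paddings. A *relation* is an element $q\in E\otimes E$ with $q(Y,Y)=0$ for every rank-one matrix $Y$.

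### C.1 A limiting estimator

We pass to a limit by Ramsey's theorem, as in the construction of spreading models [15].

**Lemma 5.** *There are a linear functional $f$ on $\bigoplus_w\widehat E^{\otimes w}$, satisfying equation (14) on each summand, and matrices $Y_j=v_ju_j^{\mathsf T}$ with unit vectors $u_j,v_j$, for $j\in[m]$, such that:*

*(a) inserting a factor $\mathcal I$ does not change the value of $f$;*

*(b) $\mu_1\cdots\mu_m$ is null whenever $\mu_j\in E$ and $\mu_j(Y_j)=0$ for all $j$;*

*(c) $\ell\,q\,\ell'$ is null for all letters $\ell,\ell'$ and every relation $q$.*

*Proof.* Let $Y_{ij}=v_{ij}u_{ij}^{\mathsf T}$ be formed from the axes of qubit $i$ in layer $j$ of $\Lambda_n$.

For all letters $\ell$ near $\mathcal I-\mathcal D$, the map $\mathcal I-\ell$ is a process. Remove from this neighbourhood the countably many hyperplanes $\ell(Y_{ij})=0$, over all $i,j,n$. What remains is dense in the neighbourhood. It therefore contains a finite set $\mathcal G$ whose squares $\ell\ell$ span the symmetric tensors in $E\otimes E$. In particular, $\mathcal G$ spans $E$.

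Put $d=9m$. For $\ell\in\mathcal G$, let $c_{ij}=Y_{ij}/\ell(Y_{ij})$ and $c_i=(c_{ij})_j\in\mathbb R^d$. For every increasing tuple $(i_1,\dots,i_{d+1})$, choose a unit vector $\alpha$ with $\sum_r\alpha_rc_{i_r}=0$.

Given $N$, consider the following data on increasing tuples of qubits:

- the matrices $(Y_{ij})_j$ of a single qubit;
- the vectors $\alpha$ of a $(d+1)$-tuple, one for each $\ell\in\mathcal G$;
- for each $w\le N$, the restriction of $f_n$ to maps that act on a $w$-tuple and as $\mathcal I$ elsewhere.

These data lie in compact sets that do not depend on $n$. For large $n$, Ramsey's theorem gives a set $S_N$ of $N$ qubits on whose tuples each datum varies by at most $1/N$. Pass to a subsequence of $N$ along which all the data converge. The limits define $Y_j$ and $f$. Equation (14) and property (a) are inherited from $f_n$.

We use the following consequence of equation (12). Let $\Delta\in E^{\otimes k}$. Suppose that on each increasing $k$-tuple in $S_N$, some form $\Delta+o(1)\in E^{\otimes k}$ vanishes on all $m$ layers. Then $\Delta$ is null. Indeed, any fixed padding fits into $S_N$ for large $N$, and $f_n$ vanishes on the same padding of the perturbed form.

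*Property (b).* Perturb $\mu_j$ by $o(1)$ so that it vanishes at $Y_{ij}$, where $i$ is the qubit on which it is placed. The product then vanishes on every layer.

*Property (c).* Fix $\ell\in\mathcal G$ and an index $r$ at which the limit of $\alpha$ is nonzero. Take an increasing $(d+2)$-tuple in $S_N$. Call its $r$-th and $(r+1)$-th entries $i$ and $i'$, and let $p$ run over the others.

Deleting $i'$ gives a tuple with vector $\alpha$, and deleting $i$ gives one with vector $\alpha'=\alpha+o(1)$. Each $p$ has the same position in both tuples. Subtracting the two linear dependencies gives

$$
\alpha'_rc_{i'}-\alpha_rc_i+\sum_p\eta_pc_p=0,\qquad\eta_p=o(1).
$$

Apply $q(c_{ij},\cdot)$ to the $j$-th component and use $q(c_{ij},c_{ij})=0$. It follows that the multilinear form

$$
\alpha'_r\,q(Z_i,Z_{i'})\prod_p\ell(Z_p)+\sum_p\eta_p\,q(Z_i,Z_p)\,\ell(Z_{i'})\prod_{p'\ne p}\ell(Z_{p'})
$$

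vanishes when $Z_s=c_{sj}$ for all $s$. By multilinearity it also vanishes when $Z_s=Y_{sj}$. This holds for every $j$, so $\ell^{r-1}q\,\ell^{d+1-r}$ is null. Its padding $\ell^dq\,\ell^d$ is then null as well.

Next, a run $\ell^k$ in a null tensor can be shortened to $\ell$. Fix a padding outside the run. Let $\phi(s)$ be the value of $f$ when the run is replaced by $(\mathcal I-\ell)^s$. Replacing the run by $\ell^k(\mathcal I-\ell)^s$ gives zero, so by (a) the $k$-th finite difference of $\phi$ vanishes. Thus $\phi$ is a polynomial. It is bounded because $\mathcal I-\ell$ is a process. Hence $\phi(0)-\phi(1)=0$, as claimed.

Therefore $\ell q\ell$ is null for every $\ell\in\mathcal G$. By the choice of $\mathcal G$, $\ell q\ell'+\ell'q\ell$ is null for all letters $\ell,\ell'$. For $\ell\in\mathcal G$,

$$
\ell\ell q\ell'=\ell(\ell q\ell'+\ell'q\ell)-\ell\ell'q\ell
$$

is a difference of paddings of null tensors. Shortening the run $\ell\ell$ shows that $\ell q\ell'$ is null. Since $\mathcal G$ spans $E$, (c) follows. ∎

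### C.2 Hiding a letter in background noise

A *guard* is a trace-annihilating element of some $\widehat E^{\otimes k}$. It is a linear combination of products that each contain a letter. A guard tensored with any other tensor is again a guard.

Let $G,G'$ be guards. By (c), $f(G\,\Theta\,G')=0$ whenever $\Theta$ has a relation as a factor. Moreover, $f(G\,\Theta\,G')$ is invariant under permutations of the factors of $\Theta$. This follows from (a) and the relations $\mu\mu'-\mu'\mu$.

For $Y=vu^{\mathsf T}$ with unit vectors $u,v$, let $\omega_Y$ be the unital process that acts on Bloch vectors by $(u\cdot v)\,vu^{\mathsf T}$. It is a mixture of a measure-and-prepare process and $\mathcal D$, with weight $1-|u\cdot v|$ on $\mathcal D$. The letter $\mathcal I-\omega_Y$ satisfies

$$
(\mathcal I-\omega_Y)(Y)=0. \tag{15}
$$

Put $E_Y=E$ if $v\ne\pm u$, and $E_Y=\{\mu\in E:\mu(Y)=0\}$ otherwise.

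**Lemma 6.** *For each $\mu\in E_Y$ there is a constant $c$ such that, for all $L\ge1$ and all guards $G,G'$,*

$$
|f(G\,\mu\,\omega_Y^L\,G')|\le c\,L^{-1/6}\,\|G\|\,\|G'\|.
$$

*Proof.* Normalize $\|G\|=\|G'\|=1$. Let $\mathcal B\in\widehat E$ be a process, and let $\mu$ be a letter such that the compression of $\chi^\mu$ to $\ker\chi^{\mathcal B}$ is zero. Then $\chi^\mu$ has a symmetric logarithmic derivative: there is a Hermitian $O$ with $\chi^\mu=\frac12(O\chi^{\mathcal B}+\chi^{\mathcal B}O)$. It satisfies $\mathrm{Tr}(O\chi^{\mathcal B})=\mathrm{Tr}\,\chi^\mu=0$.

Average $\mu\mathcal B^L$ over the $L+1$ positions of $\mu$. The result has process matrix $\frac12(\bar O\varrho+\varrho\bar O)$, where $\varrho=(\chi^{\mathcal B})^{\otimes(L+1)}$ and $\bar O$ is the average of $O$ over the positions. By the Cauchy–Schwarz inequality, its trace norm is at most

$$
\big(\mathrm{Tr}\,\bar O^2\varrho\big)^{1/2}=\big(\mathrm{Tr}(O^2\chi^{\mathcal B})/(L+1)\big)^{1/2}.
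$$

Permutation invariance between guards gives

$$
f(G\,\mu\,\mathcal B^L\,G')=\mathcal O(L^{-1/2}). \tag{16}
$$

Write $\omega=\omega_Y$. If $v\ne\pm u$, then $\chi^\omega$ has full rank and equation (16) proves the lemma.

If $v=\pm u$, choose Bloch coordinates with $u$ as the third axis. Then $\chi^\omega=\frac12\mathrm{diag}(1,0,0,1)$, and $E_Y$ is spanned by the $e_{ab}$ other than $e_{33}$. By equation (11), the bound (16) with $\mathcal B=\omega$ applies to $e_{13},e_{23},e_{31},e_{32}$ and $e_{11}+e_{22}$.

It remains to treat $e_{ab}$ with $a,b\le2$. The minor $e_{ab}e_{33}-e_{a3}e_{3b}$ is a relation, and $\mathcal I-\mathcal D=e_{33}+(e_{11}+e_{22})$. Absorbing the extra letter into $G$, we obtain from equation (16)

$$
f\big(G\,e_{ab}\,(\mathcal I-\mathcal D)\,\omega^L\,G'\big)=\mathcal O(L^{-1/2}),
$$

uniformly over normalized guards. By telescoping, (a) and permutation invariance,

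$$
f(Ge_{ab}\omega^LG')=f(Ge_{ab}\mathcal D^k\omega^LG')+\sum_{s=0}^{k-1}f\big(Ge_{ab}(\mathcal I-\mathcal D)\omega^L\mathcal D^sG'\big).
$$

The first term is $\mathcal O(k^{-1/2})$, by equation (16) with $\mathcal B=\mathcal D$. The sum is $\mathcal O(kL^{-1/2})$. Take $k=\lceil L^{1/3}\rceil$. ∎

### C.3 Proof of theorem 4

We show that $f(Q)=0$. For a tensor product $P$ of processes in $\widehat E$, define a linear functional on $E\otimes E$ by $f_P(\mu\mu')=f(\mu P\mu')$.

Put $\omega_j=\omega_{Y_j}$. By telescoping, $\bigotimes_j(\mathcal I^{2L}-\omega_j^{2L})$ is a sum of paddings of $\bigotimes_j(\mathcal I-\omega_j)$. It is therefore null, by (b) and equation (15). Place it between the two factors of $Q$ and expand, using (a):

$$
f(Q)+\sum_{\varnothing\ne J\subseteq[m]}(-1)^{|J|}f_{P_J}(Q)=0,\qquad P_J=\bigotimes_{j\in J}\omega_j^{2L}. \tag{17}
$$

It suffices to show that $f_{P_J}(Q)\to0$ as $L\to\infty$ for each nonempty $J$. Fix $j\in J$, and write $Y=Y_j$ and $\omega=\omega_j$. Letters are guards, so we may reorder $P_J$ into the form $P=\omega^LP'\omega^L$.

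**Terms in $E_Y\otimes E_Y$.** Let $\mu,\mu'\in E_Y$, scaled so that $\|\mu\|\,\|\mu'\|\le1/16$, and put $\Xi=\mu P\mu'$. Let $W,W'$ be processes in any tensor powers of $\widehat E$, possibly empty. With $\mathcal I$ denoting the identity on the appropriate number of qubits,

$$
f(W\Xi W')-f(\Xi)=f\big((W-\mathcal I)\,\Xi\,W'\big)+f\big(\Xi\,(W'-\mathcal I)\big)=\mathcal O(L^{-1/6}). \tag{18}
$$

In the first term, $\mu\omega^L$ stands between the guards $W-\mathcal I$ and $P'\omega^L\mu'W'$. In the second, $\omega^L\mu'$ stands between the guards $\mu\omega^LP'$ and $W'-\mathcal I$. Lemma 6 bounds both terms uniformly in $W$ and $W'$.

Let $\Theta=\mathcal DP\mathcal D$. Since $\chi^{\mathcal D\otimes\mathcal D}=I/16$, both $\Theta$ and $\Theta+\Xi$ are processes. For every $k$,

$$
(\Theta+\Xi)^k-\Theta^k=\sum_{s=0}^{k-1}(\Theta+\Xi)^s\,\Xi\,\Theta^{k-1-s}.
$$

The left side has norm at most $2$. Equation (18) therefore gives $k|f(\Xi)|\le2+k\,\mathcal O(L^{-1/6})$. Letting $k\to\infty$, we find $f_P(\mu\mu')=\mathcal O(L^{-1/6})$. If $v\ne\pm u$, this covers all of $E\otimes E$.

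**The remaining terms.** If $v=\pm u$, again take $u$ as the third axis. Equation (13) is invariant under this rotation of coordinates. Since $\mathcal I-\omega=e_{11}+e_{22}$, it gives

$$
Q-e_{33}(\mathcal I-\omega)-(\mathcal I-\omega)e_{33}\in E_Y\otimes E_Y.
$$

Here $\omega=\frac12(\mathcal I+\mathcal Z)$, where $\mathcal Z$ is conjugation by $\sigma_3$. With $\pi_L(s)=2^{-L}\binom Ls$, property (a) gives

$$
f_P\big(e_{33}(\mathcal I-\omega)\big)=\sum_s\big(\pi_L(s)-\pi_{L+1}(s)\big)\,f\big(e_{33}\,\omega^LP'\mathcal Z^s\big).
$$

The values of $f$ on the right are bounded by $\|e_{33}\|$, and $\|\pi_L-\pi_{L+1}\|_1\to0$. The term $(\mathcal I-\omega)e_{33}$ is handled in the same way at the left end of $P$.

Thus $f_{P_J}(Q)\to0$, and equation (17) gives $f(Q)=0$. Equation (14) and lemma 2 now give $3/8\le\kappa\cdot15/8$, contradicting $\kappa<1/5$. ∎

## D Influence sampling with logarithmically many layers

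**Theorem 7.** *Let $n\ge2$ and $0<\epsilon\le1/2$. There are a list of Pauli layers, of the size in equation (8), and a function $X^S$ of the list index and of $\mathcal T\cap S$, such that equation (9) holds for all $\Phi$ and $S$. The expectations are over a uniform index, a uniform input string and the outcome.*

*Proof.* Describe a Pauli layer by its axes $\mathbf s\in\{1,2,3\}^n$, and put $T(\mathbf s,\mathbf x)=\{i:x_i\notin\{0,s_i\}\}$. For $W\subseteq[n]$, let $P$ be the Pauli operator with factors $\sigma_{s_i}$ on $W$ and $I$ elsewhere. Then

$$
\mathbb E(-1)^{|\mathcal T\cap W|}=2^{-n}\mathrm{Tr}[P\Phi(P)]=\sum_{\mathbf x}\chi^\Phi_{\mathbf{xx}}(-1)^{|T(\mathbf s,\mathbf x)\cap W|}.
$$

So $\mathcal T$ is distributed as $T(\mathbf s,\mathbf x)$, with $\mathbf x$ drawn from the diagonal of $\chi^\Phi$ (see also [11]). Intersecting with $S$ amounts to setting $\mathbf x$ to zero outside $S$. It therefore suffices to find a sampler that vanishes on $T=\varnothing$ and has mean within $\epsilon$ of $1$ and second moment $\mathcal O(1)$ for every fixed $\mathbf x\ne\mathbf 0$.

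**The sampler.** For an integer $k\ge1$, put $\gamma=\lceil45k\ln(4n)\rceil+5$ and $N=12^k\gamma$. Draw two independent batches $\Lambda_1,\Lambda_2$, each of $N$ independent uniform strings $\mathbf s$.

Let $\psi(a,b)$ equal $1$ if $a=b$ and $-1/2$ otherwise. Put $\psi_V(\mathbf s',\mathbf s)=\prod_{i\in V}\psi(s_i',s_i)$, and let $\beta_V(\mathbf s)$ be its average over $\mathbf s'\in\Lambda_1$. Define

$$
g_1(T)=\big(-\tfrac12\big)^{|T|},\qquad g_2(\mathbf s,T)=\big(-\tfrac12\big)^{|T|}\sum_{V\subseteq T,\ 1\le|V|\le k}6^{|V|}\beta_V(\mathbf s). \tag{19}
$$

The sampler equals $2(1-g_1)$ on $\Lambda_1$ and $2g_2$ on $\Lambda_2$. It vanishes when $T=\varnothing$.

Fix $\mathbf x\ne\mathbf 0$ with support $W$, and evaluate these functions at $T=T(\mathbf s,\mathbf x)$. The average of $g_1$ over $\Lambda_1$ is $\beta_W(\mathbf x)$. For uniform $\mathbf s$,

$$
\mathbb E_{\mathbf s}\,g_2=\beta_W(\mathbf x)\,\mathbf 1\big[|W|\le k\big]. \tag{20}
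$$

Indeed, in the term indexed by $V$ and $\mathbf s'$, a site $i\in W\setminus V$ contributes $\mathbb E\,\psi(s_i,x_i)=0$. A site $i\in V$ contributes $-3\,\mathbb E\big[\mathbf 1[s_i\ne x_i]\,\psi(s_i',s_i)\big]=\psi(s_i',x_i)$.

**Concentration.** We use Bernstein's inequality in Hilbert space [16]. Let $N$ independent, identically distributed vectors have norm at most $B$ and mean squared norm at most $\varsigma^2$. Except with probability $2e^{-\gamma}$, their average differs from its expectation by

$$
\mathcal O\big(\varsigma\sqrt{\gamma/N}+B\gamma/N\big)=\mathcal O\big(\varsigma\,12^{-k/2}+B\,12^{-k}\big). \tag{21}
$$

We apply this at most six times for each string of weight at most $45k$. There are at most $(4n)^{45k}$ such strings, so all the estimates below hold together with probability at least $1-12e^{-5}>0$. The implied constants are absolute.

**Weight at most $45k$.** The variable $\psi_W(\mathbf s',\mathbf x)$ has mean zero and second moment $2^{-|W|}$. Hence

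$$
|\beta_W(\mathbf x)|=\mathcal O\big(2^{-|W|/2}12^{-k/2}+12^{-k}\big). \tag{22}
$$

In particular, $|g_2|\le6^k\max_{1\le|V|\le k}\|\beta_V\|_\infty=\mathcal O(3^{k/2})$ for all arguments.

Regard $g_2$ as a vector in $L^2$ of a uniform $\mathbf s$. It is the average over $\mathbf s'\in\Lambda_1$ of the mean-zero vectors $Z_{\mathbf s'}$, obtained from equation (19) by replacing $\beta_V(\mathbf s)$ with $\psi_V(\mathbf s',\mathbf s)$. They satisfy $|Z_{\mathbf s'}|\le6^k$. Terms with different $V$ are orthogonal as functions of $\mathbf s'$, so

$$
\mathbb E_{\mathbf s',\mathbf s}Z_{\mathbf s'}^2=\sum_{1\le|V|\le k}18^{|V|}\,\mathbb E_{\mathbf s}\big[\mathbf 1[V\subseteq T]\,4^{-|T|}\big]=\sum_{r=1}^k\binom{|W|}{r}3^r2^{-(|W|-r)}\le6^k.
$$

Equation (21) gives $\mathbb E_{\mathbf s}g_2^2=\mathcal O(2^{-k})$.

Now fix $\Lambda_1$ and apply equation (21) to $\Lambda_2$. The average of $g_2$ differs from the value in equation (20) by

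$$
\mathcal O\big(2^{-k/2}12^{-k/2}+3^{k/2}12^{-k}\big)=\mathcal O\big(24^{-k/2}\big).
$$

For $|W|\le k$ the bias $\beta_W(\mathbf x)$ cancels up to this error. For $|W|>k$ it is itself $\mathcal O(24^{-k/2})$, by equation (22). The sampler thus has mean $1+\mathcal O(24^{-k/2})$.

Finally, apply equation (21) to $g_2^2$, with $B=\mathcal O(3^k)$ and $\varsigma^2=\mathcal O((3/2)^k)$. This shows that the second moment is $\mathcal O(1)$.

**Weight above $45k$.** Let $\mathbf x'$ keep $45k$ nonzero coordinates of $\mathbf x$, so that $T(\mathbf s,\mathbf x')\subseteq T(\mathbf s,\mathbf x)$. By Hoeffding's inequality, $|T(\mathbf s,\mathbf x')|<22.5k$ has probability at most $e^{-2.5k}\le12^{-k}$. By equation (21), it occurs on an $\mathcal O(12^{-k})$ fraction of each batch. On those layers we use $|g_1|,|g_2|=\mathcal O(3^{k/2})$. On the other layers,

$$
|g_1|,|g_2|\le2^{-|T|}\,12^k\sum_{V\subseteq T}2^{-|V|}=12^k(3/4)^{|T|}\le12^{-k}.
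$$

Again the mean is $1+\mathcal O(24^{-k/2})$ and the second moment is $\mathcal O(1)$.

Choose $k=2\log_{24}(1/\epsilon)+\mathcal O(1)$ so that the error is at most $\epsilon$. Then $m=2N$ satisfies equation (8). ∎

## E Lower bounds on the dependence on accuracy

**Proposition 8.** *There is $\epsilon_0>0$ such that the following hold for $m$ Pauli layers and $n^{-1/2}\le\epsilon\le\epsilon_0$.*

*(i) If a sampler depends only on the layer and on $|\mathcal T\cap S|$, and satisfies the first inequality of equation (9), then $m=\Omega\big(\epsilon^{-2}\log n/\log(1/\epsilon)\big)$.*

*(ii) If $R(\Lambda)\le1+\epsilon$, then $m=\Omega\big((\epsilon^2\log(1/\epsilon))^{-\log_53}\big)$.*

*Proof.* (i) We use Alon's theorem [17]. It states that a real $n\times n$ matrix with unit diagonal and off-diagonal entries of magnitude at most $\eta$, where $n^{-1/2}\le\eta<1/4$, has rank $\Omega(\eta^{-2}\log n/\log(1/\eta))$.

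Take $S=[n]$, and let $\Phi$ be conjugation by $\sigma_{\mathbf x}$. The mean of the sampler has the form $\sum_jG_j(|T(\mathbf s^j,\mathbf x)|)$. It is $0$ at $\mathbf x=\mathbf 0$ and within $\epsilon$ of $1$ elsewhere. Put $c_j=2G_j(1)-G_j(0)-G_j(2)$. Taking a second difference in the errors $\sigma_a$ on qubit $i$ and $\sigma_b$ on qubit $i'\ne i$ gives

$$
\sum_jc_j\,\mathbf 1[s_i^j\ne a]\,\mathbf 1[s_{i'}^j\ne b]=1+\mathcal O(\epsilon).
$$

Summing over $a,b$ gives $\sum_jc_j=9/4+\mathcal O(\epsilon)$. Summing against $\psi(a,b)$ gives $\sum_jc_j\psi(s_i^j,s_{i'}^j)=\mathcal O(\epsilon)$.

The $n\times n$ matrix with entries $\sum_jc_j\psi(s_i^j,s_{i'}^j)$ thus has constant diagonal $9/4+\mathcal O(\epsilon)$ and off-diagonal entries $\mathcal O(\epsilon)$. Its rank is at most $2m$, because $\psi$ has rank two. Alon's theorem proves (i).

(ii) Let $p\ge1$ be an integer with $r=16p\le n$, and suppose that $m\le3^{15p}/2$. Consider the Pauli strings of weight $15p$ on the first $r$ qubits. Each layer agrees with $\binom r{15p}$ of them on their support. Let $\mathcal U$ be the set of those that agree with no layer, so that $|\mathcal U|\ge\frac12\binom r{15p}3^{15p}$.

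Let $\Delta$ be the orthogonal projection onto the span of $\mathcal U$, tensored with $\mathcal I$ on the other qubits. It annihilates every input state of every layer, so it is invisible. Its process matrix is diagonal. By Parseval's identity,

$$
\chi^\Delta_{\mathbf{00}}=\sum_{\mathbf x}\big(\chi^\Delta_{\mathbf{xx}}\big)^2=4^{-r}|\mathcal U|.
$$

The Cauchy–Schwarz inequality gives $\|\Delta\|\le|\mathcal U|^{1/2}$. Equation (10) now implies

$$
\epsilon^2\ge16^{-r}|\mathcal U|\ge\frac{5^{-15p}}{2(16p+1)},
$$

where we used $\binom{16p}{15p}(15/16)^{15p}(1/16)^p\ge1/(16p+1)$.

Take the largest $p$ for which $\epsilon^2<5^{-15p}/(2(16p+1))$. Then $16p=\mathcal O(\log(1/\epsilon))\le n$, so we must have $m>3^{15p}/2$. Maximality gives $5^{15p}=\Omega(1/(\epsilon^2\log(1/\epsilon)))$, which proves (ii). ∎
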